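\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof that Near-Perfect Generative Classifiers\\ Can Be Fooled Undetectably}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative classifier assigns a likelihood to its input, so one might expect
an accurate one to notice when it is under attack. Fetaya, Jacobsen, Grathwohl
and Zemel proved that this can fail even when the model is arbitrarily close to
the data in both directions of KL divergence. We give a shorter proof of their
theorem. The model is the data distribution with its two labels exchanged on
finitely many small balls. The exchange leaves the likelihood of every input
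unchanged, and the divergences vanish as the balls shrink. The argument also
strengthens the theorem: it works in every dimension $d\ge2$, and the attack
succeeds with probability arbitrarily close to one.
\end{abstract}

\section{Introduction}

A conditional generative model $q(x,y)$ provides both a classifier, through
$q(y|x)$, and a detector, which rejects $x$ when $q(x)$ is low. An adversary
has to defeat both at once, which has made these models attractive as a defense
\citep{li2019}.

\citet[Proposition 1]{fetaya2020} showed that a good fit does not by itself
secure this defense. Given $\epsilon,\delta,\Delta>0$, they construct a data
distribution $p$ and a model $q$ with
\begin{equation}\label{eq:kl}
\KL(p\|q)<\epsilon,\qquad \KL(q\|p)<\epsilon,
\end{equation}
for which more than a third of the inputs are classified correctly, yet lie
within distance $\Delta$ of a high-likelihood point of the same class that is
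misclassified with confidence $1-\delta$. Their example mixes uniform
distributions on annuli, in dimension
$\tilde O\big((\log\frac1\delta+\log\frac1\epsilon)/\log(1+\Delta)\big)$.
Three lemmas compute the posteriors and the two divergences. The proof then
solves five inequalities that couple two mixture weights with the dimension.

This note makes two contributions.

\textbf{A Shorter Proof} \, We choose $q$ to have exactly the right input
marginal. The posteriors can then be read off the definition, undetectability
is automatic, and one line bounds both divergences. In place of the system of
inequalities, we fix the data distribution and send one radius to zero.

\textbf{A Stronger Statement} \, The dimension can be $2$ for all
$\epsilon,\delta,\Delta$, the probability $1/3$ can be replaced by any number
below $1$, and the attack preserves the likelihood exactly. Both
non-degeneracy conditions of the original theorem are kept.

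\section{Swapping Labels Is Enough}\label{sec:construction}

\textbf{Why the Attack Goes Unnoticed} \, Exchanging $p(x,0)$ with $p(x,1)$
reverses the prediction at $x$ and preserves their sum, which is all the
detector sees. So we only need to make the exchange on a set that is small but
close to every input. Finitely many points suffice to come within $\Delta$ of
every point of a bounded set. Balls around these points keep that property
however small they are, and when $d\ge2$ both their volume and their surface
area tend to zero with the radius.

\textbf{The Counter-Example} \, Fix $0<\eta<\min(\delta,1/2)$. Let
$B_0,B_1\subset\R^d$ be open balls of radius $R$ with a gap of $2\Delta$
between them. The input is uniform on $B=B_0\cup B_1$, so its density there is
$c=1/(2\omega_dR^d)$, where $\omega_d$ is the volume of the unit ball. A point
of $B_y$ receives the label $y$ with probability $1-\eta$. The model swaps the
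labels on a measurable set $S\subset B$:
\begin{equation}\label{eq:def}
p(x,y)=\begin{cases}c(1-\eta)&x\in B_y,\\ c\eta&x\in B_{1-y},\\ 0&x\notin B,\end{cases}
\qquad\quad
q(x,y)=\begin{cases}p(x,1-y)&x\in S,\\ p(x,y)&x\notin S.\end{cases}
\end{equation}
We take $S$ to be a union of small balls centered on finite $\Delta$-nets of
$B_0$ and $B_1$. The adversary moves its input to a nearby net point. Appendix
\ref{sec:proof} gives the formal statement and the complete proof.

\section{The Total Variation Condition}\label{sec:tv}

To rule out trivial examples, \citet{fetaya2020} require that every ball of
radius $\Delta$ have small probability and that the distribution have small
total variation. We use the standard definition
\[
\TV(f)=\sup\Big\{\int f\operatorname{div}\phi\;:\;
\phi\in C_c^1(\R^d;\R^d),\ \|\phi(x)\|\le1\text{ for all }x\Big\},
\]
which equals $\int\|\nabla f\|$ for smooth $f$. It is a seminorm. By the
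divergence theorem, the indicator of a ball of radius $\rho$ has total
variation at most the surface area $d\omega_d\rho^{d-1}$.

\textbf{Two Readings} \, The original paper does not define the term. It
justifies the condition by noting that spheres of fixed radius have vanishing
area as $d\to\infty$. This controls the area of the surfaces on which the
densities jump, but not the height of the jumps. In fact a probability density
$f$ supported in $\{\|x\|\le\rho\}$ has $\TV(f)\ge d/\rho$: test against
$\phi(x)=x/\rho'$, cut off smoothly between the radii $\rho$ and $\rho'$, and
let $\rho'\downarrow\rho$. Small variation of the densities therefore requires
a wide support. We cover both readings. Proposition \ref{prop:main} makes the
variation of the densities small. Appendix \ref{sec:fixed}, which that proof
does not use, shows that \eqref{eq:def} also gives the version with fixed
radius and small surface area.

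\section{Related Work}

The theorem is due to \citet{fetaya2020}, and we know of no other proof of it.
From their construction we keep the piecewise uniform densities and the use of
overlapping classes to make the divergences finite. The concentric balls of
Appendix \ref{sec:fixed} are also theirs, and follow the adversarial spheres of
\citet{gilmer2018}.

The idea of an error set that is improbable but close to every input is older.
\citet{szegedy2014} proposed it as an explanation of adversarial examples, and
\citet{tanay2016} illustrate it with a classifier built from the rationals.
Closest to our geometry is \citet[Section 5]{belkin2018}, where small basins of
error around mislabeled training points become dense in the support.
\citet{sanyal2021} and \citet{paleka2023} quantify this effect by covering the
data with balls. These results concern classifiers, with no density model or
likelihood detector.

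For generative models, \citet{theis2016} showed that a good likelihood is
compatible with poor samples, and \citet{zhang2021} showed that a very small
estimation error can defeat out-of-distribution detection. What we add is the
observation that a label swap on small basins meets all the requirements of
\citet{fetaya2020} at once.

\section{Conclusion}

Undetectable attacks on near-perfect generative classifiers need neither high
dimension nor any error in the input density. They occur for two separated
discs in the plane. Like the original, this is an existence result: it rules
out a guarantee based on \eqref{eq:kl}, and makes no claim about which models a
given training procedure produces.

\appendix

\section{Analysis of the Counter-Example}\label{sec:proof}

Let $p$ and $q$ be as in \eqref{eq:def}. Write $m=\Pr_{x\sim p}[x\in S]$, and
let $y_p(x)$ and $y_q(x)$ be the most probable labels of $x$ under $p$ and $q$.
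The swap preserves the sum over labels, so $q$ is a probability density with
the same input marginal as $p$. By definition,
\begin{equation}\label{eq:table}
\begin{array}{lccc}
\toprule
 & p(x)=q(x) & p(y|x) & q(y|x)\\
\midrule
x\in B_y\setminus S & c & 1-\eta & 1-\eta\\
x\in B_y\cap S & c & 1-\eta & \eta\\
\bottomrule
\end{array}
\end{equation}

\begin{lemma}\label{lem:kl}
Both $\KL(p\|q)$ and $\KL(q\|p)$ are at most $m\log(1/\eta)$.
\end{lemma}
\begin{proof}
The joint densities agree outside $S\times\{0,1\}$. Both give this set mass
$m$, and on it their ratio, in either order, is less than $1/\eta$.
\end{proof}

\begin{prop}\label{prop:main}
Let $\epsilon,\delta,\Delta,\gamma>0$ and $d\ge2$. There are densities $p,q$ on
$\R^d\times\{0,1\}$, each with equally likely classes, that satisfy
\eqref{eq:kl} and have the following properties. With probability greater than
$1-\gamma$ over $x\sim p$ there is a point $\bar x$ such that, for $y=y_p(x)$:
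\begin{enumerate}
\item $y_q(x)=y$, and both $p(y|x)$ and $q(y|x)$ exceed $1-\delta$;
\item $y_p(\bar x)=y$ but $y_q(\bar x)\ne y$;
\item $p(y|\bar x)>1-\delta$ but $q(y|\bar x)<\delta$;
\item $\|x-\bar x\|<\Delta$;
\item $q(\bar x)=q(x)=\max_z q(z)$, so $q(\bar x)$ is at least the median density.
\end{enumerate}
Moreover:
\begin{enumerate}\setcounter{enumi}{5}
\item every ball of radius $\Delta$ has probability less than $\gamma$ under
$p$ and under $q$;
\item the class-conditional densities of $p$ and $q$, and hence the input
marginals, have total variation less than $\gamma$.
\end{enumerate}
\end{prop}

Taking $d=2$ and any $\gamma\le2/3$ gives Proposition 1 of \citet{fetaya2020},
with the conditions numbered as they are there. The printed formulas for their
conditions 2 and 3 mix up the true and the predicted label, so we follow the
verbal descriptions that accompany them.

\begin{proof}
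Fix $R$ so large that $(\Delta/R)^d<\gamma$ and $d/R<\gamma$. A ball of radius
$\Delta$ has probability at most $c\,\omega_d\Delta^d=\frac12(\Delta/R)^d$,
which gives condition 6.

Since $B_0$ is bounded, it contains a finite set $Z_0$, say of $N$ points, such
that every point of $B_0$ is at distance less than $\Delta$ from $Z_0$. Let
$Z_1\subset B_1$ be the corresponding translate. Let $S$ be the union of the
$2N$ open balls of radius $r>0$ centered on $Z_0\cup Z_1$, with $r$ small
enough that they are disjoint and lie in $B$. Then $m=N(r/R)^d$.

With probability $1-m$, the input $x$ lies in $B_y\setminus S$ for some $y$.
Choose $\bar x\in Z_y\subset B_y\cap S$ with $\|x-\bar x\|<\Delta$. This is
condition 4. Conditions 1, 2, 3 and 5 are read off \eqref{eq:table}, because
$\eta<\min(\delta,1/2)$.

Next, \eqref{eq:def} says that
\[
p(\cdot,y)=c(1-\eta)\one_{B_y}+c\eta\one_{B_{1-y}},\qquad
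q(\cdot,y)=p(\cdot,y)+c(1-2\eta)\big(\one_{S\cap B_{1-y}}-\one_{S\cap B_y}\big).
\]
The two halves of $S$ have equal volume, so both functions integrate to $1/2$,
and the class-conditional densities are their doubles. Adding up the surface
areas of the balls gives
\[
\TV\big(p(\cdot|y)\big)\le 2c\,d\omega_dR^{d-1}=\frac dR,\qquad
\TV\big(q(\cdot|y)\big)\le \frac dR+2c\cdot2N\,d\omega_dr^{d-1}.
\]

Now let $r\to0$ with everything else fixed. Then $m\to0$, and $r^{d-1}\to0$
since $d\ge2$. So for all small $r>0$, condition 7 holds, the attack succeeds
with probability $1-m>1-\gamma$, and Lemma \ref{lem:kl} gives \eqref{eq:kl}.
\end{proof}

\section{A Counter-Example of Fixed Radius}\label{sec:fixed}

The example above has a wide support and small regions of error. The original
has a support of fixed radius, errs on a whole unit ball, and meets conditions
6 and 7 by letting $d$ grow, with condition 7 read as small surface area. The
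label swap covers this setting too, with $\log\log(2/\delta)$ in place of
$\log(1/\delta)$ in the dimension. We may assume $\epsilon,\delta\le1/2$, since
decreasing them only strengthens the claim.

\begin{prop}
In \eqref{eq:def} take $\eta=\delta/2$ and $R=1+\Delta$, and let $S$ consist of
the two open unit balls concentric with $B_0$ and $B_1$. If
\[
d>\frac{\log(1/\epsilon)+\log\log(2/\delta)}{\log(1+\Delta)},
\]
then \eqref{eq:kl} holds, and with probability greater than $1-\epsilon$ over
$x\sim p$ there is an $\bar x$ satisfying conditions 1--5. As $d\to\infty$, the
largest probability of a ball of radius $\Delta$ tends to zero, and so does the
total area of the spheres on which $p$ or $q$ jumps.
\end{prop}
\begin{proof}
Here $m=(1+\Delta)^{-d}$, so the hypothesis says $m\log(1/\eta)<\epsilon$.
Lemma \ref{lem:kl} gives \eqref{eq:kl}, and $m<\epsilon$ because $\eta\le1/4$.
Each $x\in B_y\setminus S$ reaches $B_y\cap S$ by a radial move shorter than
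$\Delta$, so \eqref{eq:table} gives conditions 1--5. A ball of radius $\Delta$
has probability at most $\frac12(\Delta/(1+\Delta))^d\to0$. The four spheres
have total area $2d\omega_d\big(1+(1+\Delta)^{d-1}\big)$, which tends to zero
because $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$ decays faster than any exponential.
\end{proof}

\end{document}
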